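# Exact Minimax Guarantees for Robust Statistical Learning under Infinite Variance, with and without Tuning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu, Yao, Yao and Zhang bounded the excess risk of log-truncated M-estimators under a general moment condition. For non-negative losses, we replace their bound by a variational formula and show that it equals the minimax excess risk up to a factor $1+o(1)$, for every ratio of entropy to confidence. This holds for general infinite-variance moment conditions on finite parameter sets, and for $\beta$-th moments, $\beta\in(1,2)$, on Euclidean and sparse balls of diverging effective radius. A second estimator uses only the confidence level, yet improves the earlier bound for all moment conditions at once. It is exactly minimax when entropy dominates, and its self-normalized constant is optimal in all regimes. Under a $\beta$-th moment, the Lipschitz constant of the loss needs only a moment of some order $\gamma>0$, and the factor $\log n$ in the earlier rate is necessary if and only if $\gamma<\beta$.

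**Keywords:** infinite variance, excess risk, exact minimax constants, log-truncated loss, adaptation, non-convex regression.

## 1 Introduction

### 1.1 Backgrounds

Catoni (2012) showed that logarithmic truncation gives exponential deviation bounds for heavy-tailed data. Zhang and Zhou (2018) and Chen et al. (2021) applied it to least absolute deviation regression.

Xu, Yao, Yao and Zhang (2022), cited below as XYYZ, treated general losses $l_\theta$ with a random Lipschitz constant $H$. They assume $\sup_\theta\mathbb E\lambda(l_\theta)\le v$ and $\mathbb E\lambda(H)<\infty$ for a suitably regular function $\lambda$. For $\lambda(x)=x^\beta/\beta$, $v=\sigma^\beta/\beta$ and a ball of radius $r$ in $\mathbb R^p$, the leading term of their bound at confidence $1-2\delta$ is

$$2\Big(\frac{2^{\beta-1}+1}{\beta}\Big)^{1/\beta}\sigma\Big(\frac{p\log(1+2nr)+2\log(1/\delta)}{n}\Big)^{1-1/\beta}.\tag{1}$$

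Their estimator depends on $\lambda$, on $v$ and on a covering number, and they leave the choice of $\beta$ to future work. We ask what the best possible bound is, constant included, and how much is lost when the moment condition is unknown.

### 1.2 Contributions

**The exact minimax excess risk for a general $\lambda$.** Theorem 1 gives a non-asymptotic bound for the truncation $s\log(1+x/s)$. Theorem 2 shows that no estimator improves it asymptotically. Thus one shape of truncation is optimal for all the moment conditions considered. The key is a joint deviation inequality for the optimal parameter and its competitors (Lemma 3). It shows that arbitrary dependence between non-negative losses is asymptotically no worse than independence.

**Lipschitz losses in low and high dimension.** Theorem 3 identifies the correct constant and logarithm in (1), and in its sparse analogue, assuming only $\mathbb EH^\gamma<\infty$ for some $\gamma>0$. The exact constant moves between the last two rows of Table 1 as the confidence increases.

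**Learning without tuning.** A single estimator, depending only on $\delta$, satisfies the general bound of XYYZ for every $\lambda$ and every value of their tuning parameter. Theorem 4 shows that its self-normalized guarantee is unimprovable.

*Table 1: Leading constants.*

| | $\beta=1.25$ | $\beta=1.5$ | $\beta=1.75$ |
|---|---|---|---|
| XYYZ, in (1) | 3.13 | 2.75 | 2.55 |
| Exact, confidence dominates: $C_\beta(1)$ | 1.05 | 1.19 | 1.44 |
| Exact, entropy dominates: $C_\beta(0)$ | 1.00 | 1.03 | 1.12 |

### 1.3 Related works

Fang, Li and Samorodnitsky (2023) extended the chaining analysis of Brownlees, Joly and Lugosi (2015) to $\beta<2$. Oliveira and Resende (2023) bounded the uniform error of trimmed means in terms of the expected empirical process, without knowledge of the moments. Bartl and Mendelson (2025) obtained generic chaining bounds with finite variance, and Ding, Li and Xue (2025) proved maximal inequalities without it. Shibukawa and Ito (2026) found the minimax order for heavy-tailed experts and attained it adaptively. Adaptation and the removal of $\log n$ are therefore available in several settings up to constant factors. These works do not determine the minimax constant.

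Sharp constants have been studied for a single mean by Catoni (2012), Bhatt et al. (2022) and Van Parys and Zwart (2026). The last paper matches two-point lower bounds by convex duality. Our lower bound also uses duality, but it involves many hypotheses and two deviation levels.

Several of our tools are borrowed.

- The truncation $s\log(1+x/s)$ appears in Y. Xu et al. (2020), serves as a baseline in the experiments of XYYZ, and is the logarithmic smoothing of Sakhi et al. (2024).
- Optimizing over $s$ gives a variant of the empirical likelihood, or KL-inf, lower confidence bound (Honda and Takemura, 2010; Van Parys and Zwart, 2025).
- The validity of that bound with no correction term was conjectured by Wang and Zhao (2003). It was proved by Ming et al. (2026), and independently by Zhu and Duchi (2026).
- Raising a union bound to a power $\rho\le1$, and the tightness of this device for independent competitors, come from coding theory (Gallager, 1965, 1973).

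### 1.4 Notations and organizations

We write $\mathbb E_n$ for the sample average, $\|g\|_\beta=(\mathbb E|g|^\beta)^{1/\beta}$, and $\mathrm m(P)$ for the mean of a law $P$. The number $N(\Theta,\kappa)$ is the least number of Euclidean balls of radius $\kappa$, centered in $\Theta$, that cover $\Theta$. The relation $x_n\sim y_n$ means $x_n/y_n\to1$.

Section 2 states the results, Section 3 gives examples, and Section 4 discusses what remains open. All theorems are proved in the Appendix.

## 2 Estimation with log-truncated loss and main results

### 2.1 Problem setup

Let $Z_1,\dots,Z_n$ be i.i.d. copies of $Z$, and let $\Theta\subset\mathbb R^p$ be compact. Write $l_\theta=l(Z,\theta)$ and $R(\theta)=\mathbb El_\theta<\infty$. Fix a minimizer $\theta^*$ of $R$ and put $\Delta(\theta)=R(\theta)-R(\theta^*)$. We use two conditions.

- **(A.1)** $l_\theta\ge0$ and $|l_\theta-l_{\theta'}|\le H\|\theta-\theta'\|_2$ for all $\theta,\theta'\in\Theta$, where $H=H(Z)$.
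- **(A.2)** $\sup_\theta\mathbb E\lambda(l_\theta)\le v$, where $v>0$ and $\lambda:\mathbb R_+\to\mathbb R_+$ is non-decreasing, with $\lambda(0)=0$ and $\lambda(x)/x\to\infty$ as $x\to\infty$.

Non-negativity is implicit in the general theorem of XYYZ, where $\lambda$ is defined on $\mathbb R_+$ and applied to the loss. Signed losses are treated in Remark 4. Throughout,

$$\delta\in(0,1/2],\qquad b=n^{-1}\log(1/\delta).$$

For a given loss and class of laws of $Z$, the *minimax excess risk* is the infimum of all $\varepsilon$ such that some estimator satisfies $\mathbb P\{\Delta(\hat\theta)>\varepsilon\}\le\delta$ on the whole class.

### 2.2 Log-truncated loss and our estimators

Let $T_s(x)=s\log(1+x/s)$, and let $\Omega\ge0$ be any penalty, such as ridge, elastic net or zero. The tuned estimator is

$$\hat\theta_s\in\arg\min_{\theta\in\Theta}\{\mathbb E_nT_s(l_\theta)+\Omega(\theta)\}.$$

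The tuning-free estimator is

$$\tilde\theta\in\arg\min_{\theta\in\Theta}\{J_b(l_\theta)+\Omega(\theta)\},\qquad J_b(g)=\sup_{s>0}\{\mathbb E_nT_s(g)-sb\}.$$

We assume that measurable minimizers have been chosen. For $t,s>0$ and $x\ge0$, define

$$\varphi_{t,s}(x)=x-t+t(1+x/s)^{-s/t},\qquad \Phi(t,s)=\sup_{P\in\mathcal P}\int\varphi_{t,s}\,dP.$$

Unless stated otherwise, $\mathcal P$ is the set of laws on $\mathbb R_+$ with $\int\lambda\,dP\le v$. Our bounds are expressed through

$$\mathcal E(a,b)=\inf_{0<t\le s}\{ta+sb+\Phi(t,s)\},\qquad \mathcal E^\circ(a,b)=\inf_{t,s>0}\{t(a+b)+sb+\Phi(t,s)\}.\tag{2}$$

Lemma 1 shows that $\mathcal E(a,b)\le\mathcal E^\circ(a,b)\le\mathcal E(a,2b)$.

For $\beta\in(1,2)$, define $e_\beta$ and $e^\circ_\beta$ by (2) with $\Phi$ replaced by $K(t,s)=\sup_{x>0}\varphi_{t,s}(x)/x^\beta$. Since $K$ is homogeneous of degree $1-\beta$, both are homogeneous of degree $1-1/\beta$. Minimizing over $t$ with $\rho=t/s$ fixed gives

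$$e_\beta(a,b)=\inf_{0<\rho\le1}C_\beta(\rho)\Big(a+\frac b\rho\Big)^{1-1/\beta},\qquad C_\beta(\rho)=\frac{\beta}{(\beta-1)^{1-1/\beta}}\Big[\sup_{x>0}\frac{x-1+(1+\rho x)^{-1/\rho}}{x^\beta}\Big]^{1/\beta}.$$

At $\rho=0$ we read $(1+\rho x)^{-1/\rho}$ as $e^{-x}$. At $\rho=1$ the supremum is attained at $x=(2-\beta)/(\beta-1)$, which gives

$$C_\beta(1)=\beta(2-\beta)^{(2-\beta)/\beta}.$$

### 2.3 Main results

**Theorem 1.** *Assume (A.1), (A.2) and $\mathbb EH<\infty$. Let $\kappa>0$ and $a=n^{-1}\log N(\Theta,\kappa)$. For finite $\Theta$, one may take $\kappa=0$.*

*(i) For any $0<t\le s$, with probability at least $1-\delta$,*
$$\Delta(\hat\theta_s)\le ta+sb+\Phi(t,s)+2\kappa\mathbb EH+\Omega(\theta^*).$$

*(ii) With probability at least $1-2\delta$,*
$$\Delta(\tilde\theta)\le\mathcal E^\circ(a,b)+2\kappa\mathbb EH+\Omega(\theta^*).$$
*Part (ii) holds without (A.2) if $\Phi(t,s)$ is replaced by $\mathbb E\varphi_{t,s}(l_\theta)$ evaluated at $\theta=\tilde\theta$.*

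**Remark 1.** XYYZ require $\lambda(\alpha x)\le f(\alpha)\lambda(x)$ and $\lambda(x+y)\le c_2[\lambda(x)+\lambda(y)]$, which forces $c_2\ge1$. Their general bound at confidence $1-2\delta$ is

$$\frac{a+2b}{\alpha}+\frac{(c_2+1)f(\alpha)}{\alpha}v+\frac{c_2f(\alpha\kappa)}{\alpha}\mathbb E\lambda(H)+2\kappa\mathbb EH+\Omega(\theta^*).\tag{3}$$

Their truncation lies between $-\log(1-y+\lambda(y))$ and $\log(1+y+\lambda(y))$ for $y\ge0$. It exists only if $\lambda(y)\ge\sqrt{1+y^2}-1$, and the right side is at least $y^2/(2+2y)$. With $t=1/\alpha$ we get

$$\varphi_{t,t}(x)=\frac{x^2}{t+x}\le\frac{2\lambda(\alpha x)}{\alpha}\le\frac{2f(\alpha)}{\alpha}\lambda(x).$$

So $\mathcal E^\circ(a,b)$ is at most the sum of the first two terms in (3). Hence $\tilde\theta$ satisfies (3), with its third term deleted, for every $\lambda$, $\alpha$ and $\kappa$, without using any of them.

The next theorem shows that Theorem 1(i) is exact. Let $\mathfrak M_n(N,\delta)$ be the minimax excess risk for $\Theta=\{1,\dots,N\}$ and $Z=(l_1,\dots,l_N)$, over all joint laws with marginals in $\mathcal P$.

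**Theorem 2.** *Fix $\lambda$ and $v$ as in (A.2), with $\liminf_{x\to\infty}\lambda(x)/x^2=0$. Let $N=N_n\ge2$ and $\delta=\delta_n$ satisfy*

$$\log(N/\delta)\to\infty,\qquad \log(N/\delta)=o(n).\tag{4}$$

*Then $\mathfrak M_n(N,\delta)\sim\mathcal E(n^{-1}\log N,\,b)$.*

The condition on $\lambda$ says precisely that (A.2) permits infinite variance. We now turn to the parameter sets of XYYZ, where $k=p$ gives the Euclidean ball.

**Theorem 3.** *Fix $\beta\in(1,2)$ and $\gamma\in(0,2]$. Let $\Theta=\{\theta\in\mathbb R^p:\|\theta\|_2\le r,\ \|\theta\|_0\le k\}$ with $1\le k\le p$. Assume (A.1) and*

$$\sup_\theta\mathbb El_\theta^\beta\le\sigma^\beta,\qquad \mathbb EH^\gamma\le L^\gamma.\tag{5}$$

*Define the effective radius $\Gamma$ and the entropy $a$ by*

$$u_0=\frac kn\log\frac{ep}k+b,\qquad \Gamma=\max\Big\{e,\ \frac{rL}{\sigma}u_0^{1/\beta-1/\gamma}\Big\},\qquad a=\frac kn\log\frac{\Gamma p}{k}.$$

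*(i) Put $\epsilon_\Gamma=C\log(2\log\Gamma)/\log\Gamma$, where $C$ depends only on $\beta$ and $\gamma$. For a suitable deterministic $s$,*

$$\Delta(\hat\theta_s)\le(1+\epsilon_\Gamma)\,\sigma e_\beta(a,b)+\Omega(\theta^*)\quad\text{with probability at least }1-\delta.$$

*Moreover,*

$$\Delta(\tilde\theta)\le(1+\epsilon_\Gamma)\,\sigma e^\circ_\beta(a,b)+\Omega(\theta^*)\quad\text{with probability at least }1-2\delta.$$

*(ii) Let $\mathfrak M_n(\Theta)$ be the supremum, over losses satisfying (A.1), of the minimax excess risk under (5). Let $p,k,r,L,\sigma,\delta$ vary with $n$ so that $\Gamma\to\infty$ and $a+b\to0$. Then*

$$\mathfrak M_n(\Theta)\sim\sigma e_\beta(a,b).$$

**Remark 2.** Lemmas 1 and 2 make two regimes explicit. If $b/a\to0$, then

$$e_\beta(a,b)\sim e^\circ_\beta(a,b)\sim C_\beta(0)\,a^{1-1/\beta}.$$

In this regime $\tilde\theta$, run with $\delta/2$ and $\Omega=0$, is exactly minimax in Theorem 3, and likewise in Theorem 2. At high confidence there is a closed form:

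$$e_\beta(a,b)=C_\beta(1)(a+b)^{1-1/\beta}\quad\text{if}\quad\frac b{a+b}\ge\frac{(\beta-1)\{\beta-2-\log(\beta-1)\}}{(2-\beta)^2}.\tag{6}$$

**Remark 3.** Let $k=p$ and keep everything except $n$ fixed. If $\gamma\ge\beta$, then $\Gamma$ is bounded and the excess risk is $O(n^{-(1-1/\beta)})$. If $\gamma<\beta$, then

$$\mathfrak M_n(\Theta)\sim C_\beta(0)\,\sigma\Big[\Big(\frac1\gamma-\frac1\beta\Big)\frac{p\log n}{n}\Big]^{1-1/\beta}.$$

Our last result concerns the guarantee of $\tilde\theta$ in terms of the moment at the selected parameter.

**Theorem 4.** *Let $\beta\in(1,2)$, $\Theta=\{1,\dots,N\}$ with $N\ge2$, $a=n^{-1}\log N$, $\Omega=0$ and $\delta\le1/4$. For all non-negative losses with finite $\beta$-th moments,*

$$\mathbb P\big\{\Delta(\tilde\theta)>e^\circ_\beta(a,b)\,\|l_\theta\|_\beta\big|_{\theta=\tilde\theta}\big\}\le2\delta.$$

*If $c<1$ and (4) holds, then for large $n$ no estimator has this property with $c\,e_\beta^\circ$ in place of $e^\circ_\beta$, even if it knows $\beta$.*

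## 3 Examples for Theorem 3

### 3.1 Robust quantile and logistic regressions

For the quantile loss and the logistic loss of a linear predictor, (A.1) holds with $H=\|X\|_2$. Take $\gamma=\beta$, $L=\|H\|_\beta$ and $\sigma=\|l_0\|_\beta+rL$. Then $\Gamma=e$. With probability at least $1-2\delta$,

$$\Delta(\tilde\theta)\le C\sigma\Big(\frac{k\log(ep/k)+\log(1/\delta)}{n}\Big)^{1-1/\beta}+\Omega(\theta^*).$$

The same estimator satisfies this for every $\beta\in(1,2)$ for which $\sigma$ is finite.

### 3.2 Non-convex regressions via DNN

Let $f_\theta$ be a ReLU network with weight matrices $\theta=(W_0,\dots,W_D)\in\Theta$ and output clipped to $[-F,F]$. Let $l_\theta=|Y-f_\theta(X)|$. Every $W_j$ has operator norm at most $r$. Changing one matrix at a time shows that we may take

$$H=\sqrt{D+1}\,r^D\|X\|_2,\qquad \sigma=\|Y\|_\beta+F.$$

Theorem 3 applies as soon as $\mathbb E\|X\|_2^\gamma<\infty$ for some $\gamma>0$. This includes Cauchy inputs, whereas XYYZ need $\mathbb E\|X\|_2^\beta<\infty$. The factor $r^D$ enters only through $\log\Gamma$.

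## 4 Discussion and future study

The exact constants rely on the sign of the loss. For signed losses we prove only the upper bound in Remark 4. When $\Gamma$ stays bounded, Theorem 3 gives an upper bound and does not identify the minimax value.

Our lower bounds are worst cases over losses, so a particular loss, especially a convex one, may allow smaller risk. Finally, like XYYZ, we analyze global minimizers and do not address their computation.

## References

- D. Bartl and S. Mendelson (2025). Uniform mean estimation via generic chaining. arXiv:2502.15116.
- S. Bhatt, G. Fang, P. Li and G. Samorodnitsky (2022). Nearly optimal Catoni's M-estimator for infinite variance. *ICML*.
- C. Brownlees, E. Joly and G. Lugosi (2015). Empirical risk minimization for heavy-tailed losses. *Ann. Statist.* 43.
- O. Catoni (2012). Challenging the empirical mean and empirical variance: a deviation study. *Ann. Inst. H. Poincaré Probab. Statist.* 48.
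- P. Chen, X. Jin, X. Li and L. Xu (2021). A generalized Catoni's M-estimator under finite $\alpha$-th moment assumption with $\alpha\in(1,2)$. *Electron. J. Statist.* 15.
- Y. Ding, R. Li and L. Xue (2025). New empirical process tools and their applications to robust deep ReLU networks and phase transitions for nonparametric regression. arXiv:2511.15841.
- K. Fan (1953). Minimax theorems. *Proc. Natl. Acad. Sci. USA* 39.
- G. Fang, P. Li and G. Samorodnitsky (2023). Empirical risk minimization for losses without variance. arXiv:2309.03818.
- R. Gallager (1965). A simple derivation of the coding theorem and some applications. *IEEE Trans. Inform. Theory* 11.
- R. Gallager (1973). The random coding bound is tight for the average code. *IEEE Trans. Inform. Theory* 19.
- J. Honda and A. Takemura (2010). An asymptotically optimal bandit algorithm for bounded support models. *COLT*.
- J. Ming, A. Ramdas, Y. Shen, R. Wang and I. Waudby-Smith (2026). Combining e-values using demi-supermartingales. arXiv:2603.10329.
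- R. I. Oliveira and L. Resende (2023). Trimmed sample means for robust uniform mean estimation and regression. arXiv:2302.06710.
- O. Sakhi, I. Aouali, P. Alquier and N. Chopin (2024). Logarithmic smoothing for pessimistic off-policy evaluation, selection and learning. *NeurIPS*.
- Y. Shibukawa and S. Ito (2026). Prediction with expert advice under heavy-tailed losses. arXiv:2610.14904.
- B. Van Parys and B. Zwart (2025). Robust mean estimation for optimization: the impact of heavy tails. arXiv:2503.21421.
- B. Van Parys and B. Zwart (2026). Optimal estimators for heavy-tailed mean estimation via convex analysis. arXiv:2606.27899.
- W. Wang and L. H. Zhao (2003). Nonparametric tests for the mean of a non-negative population. *J. Statist. Plann. Inference* 110.
- L. Xu, F. Yao, Q. Yao and H. Zhang (2022). Non-asymptotic guarantees for robust statistical learning under infinite variance assumption. arXiv:2201.03182.
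- Y. Xu, S. Zhu, S. Yang, C. Zhang, R. Jin and T. Yang (2020). Learning with non-convex truncated losses by SGD. *UAI*, PMLR 115.
- L. Zhang and Z.-H. Zhou (2018). $\ell_1$-regression with heavy-tailed distributions. *NeurIPS*.
- Y. Zhu and J. C. Duchi (2026). Finite-sample nonparametric mean tests: leave-one-out duality and asymptotic optimality. arXiv:2609.05360.

## Appendix A. Proofs

### A.1 Useful lemmas

Write $\rho=t/s$, $\underline t=\min(t,s)$ and $w=T_s(x)/t$, so that $\varphi_{t,s}(x)=x-t+te^{-w}$. Differentiation gives

$$\partial_x\varphi=1-e^{-(1+\rho)w},\qquad -\partial_t\varphi=1-e^{-w}-we^{-w},\qquad -\partial_s\varphi=e^{-w}(\rho w-1+e^{-\rho w}).\tag{7}$$

Since $T_s(x)$ increases with $s$ and is at most $x$,

$$\log(1+x/\underline t)\le(1+\rho)w\le2x/\underline t.\tag{8}$$

Thus $\varphi_{t,s}$ is increasing in $x$, and integrating from $\varphi_{t,s}(0)=0$ gives

$$x-T_{\underline t}(x)\le\varphi_{t,s}(x)\le\min\{x,\ x^2/\underline t\}.\tag{9}$$

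In particular, $\varphi$ extends continuously to $ts=0$ by $\varphi=x$. It is convex in $(t,s)$, because $te^{-y/t}$ is jointly convex and decreasing in $y$, while $T_s(x)$ is concave in $s$.

**Lemma 1.** *For any class $\mathcal P$ and any $c\in(0,1]$, we have $\mathcal E(ca,cb)\ge c\,\mathcal E(a,b)$, and likewise for $\mathcal E^\circ$. Also $\mathcal E(a,b)\le\mathcal E^\circ(a,b)\le\mathcal E(a,2b)$, and*

$$\mathcal E(a,b)\le(1+\sqrt{b/a})\,\mathcal E(a,0)\qquad\text{for }0<b\le a.$$

*The same statements hold for $e_\beta$ and $e_\beta^\circ$, and $e_\beta(a,0)=C_\beta(0)a^{1-1/\beta}$.*

*Proof.* The first claim follows from $\Phi\ge0$. Restricting to $t\le s$ gives $\mathcal E^\circ(a,b)\le\mathcal E(a,2b)$. For $t>s$ we have $\varphi_{t,s}\ge\varphi_{t,t}$, which gives $\mathcal E\le\mathcal E^\circ$.

Let $\varphi_{t,\infty}(x)=x-t+te^{-x/t}$. From $1-e^{-(1+\rho)w}\le(1+\rho)(1-e^{-x/t})$ we get, for all $s$,

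$$\varphi_{t,t/\rho}\le(1+\rho)\varphi_{t,\infty}\le(1+\rho)\varphi_{t,s}.$$

Take $\rho=\sqrt{b/a}$, for which $ta+tb/\rho=(1+\rho)ta$. This proves the displayed bound. All these comparisons are pointwise in $x$, so they apply to $K$. Letting $\rho\to0$ gives the value of $e_\beta(a,0)$. ∎

**Lemma 2.** *We have $e_\beta(a,b)\ge(a+b)^{1-1/\beta}$, and (6) holds. Fix $\mu\in(0,1]$ and let $\mathcal P=\{P:\int x^\beta dP\le1,\ \mathrm m(P)\le\mu\}$. Then $\mathcal E=e_\beta$ and $\mathcal E^\circ=e_\beta^\circ$ for all sufficiently small $a+b$.*

*Proof.* For the first claim, use $K(t,s)\ge(x-t)/x^\beta$ at $x=(a+b)^{-1/\beta}$.

For (6), let $t_0$ minimize $t(a+b)+K(t,t)$, and let $x_0=t_0(2-\beta)/(\beta-1)$. The convex function $ta+sb+\varphi_{t,s}(x_0)/x_0^\beta$ lies below the objective defining $e_\beta$ and touches it at $(t_0,t_0)$. Its derivative along the diagonal therefore vanishes there. At that point $e^{-w}=\beta-1$, so (7) gives $a+b=(2-\beta)^2/x_0^\beta$. By (7) again, the condition in (6) says that its derivative in $s$ is non-negative. Hence $(t_0,t_0)$ minimizes it, and thus the objective, over $t\le s$.

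By (9), $K(t,s)\ge(1-\log2)\underline t^{\,1-\beta}$, and the supremum defining $K$ is attained at some $x_*\ge(1-\log2)^{1/(2-\beta)}\underline t$. There is therefore a constant $t_1$ such that, for $\underline t\ge t_1$, the law with mass $x_*^{-\beta}$ at $x_*$ and the rest at $0$ belongs to $\mathcal P$. For such $(t,s)$ we have $\Phi=K$. For $\underline t<t_1$ we have $K\ge\Phi\ge\mu-T_{t_1}(\mu)>0$, so this region does not affect the infima once $a+b$ is small. ∎

**Lemma 3 (Joint deviation bound).** *Let $f,g_1,\dots,g_N$ be non-negative integrable functions of $Z$, and let $0<t\le s$. With probability at least $1-\delta$, for all $j$,*

$$\mathbb Eg_j-\mathbb Ef\le\mathbb E_nT_s(g_j)-\mathbb E_nT_s(f)+\frac{t\log N}{n}+sb+\mathbb E\varphi_{t,s}(g_j).$$

*Proof.* Put $U=1+f/s\ge1$ and $\zeta=\mathbb EU$. Put $V_j=e^{-T_s(g_j)/t}\le1$ and

$$D_j=1-\mathbb EV_j=\{\mathbb Eg_j-\mathbb E\varphi_{t,s}(g_j)\}/t.$$

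Let $\mathbb E'$ denote expectation when each $Z_i$ is reweighted by $U/\zeta$. Because $U\ge1$ and $V_j\le1$,

$$1-\mathbb E'V_j=\mathbb E[U(1-V_j)]/\zeta\ge D_j/\zeta,$$

whatever the dependence between $f$ and $g_j$. Consider

$$W=\prod_iU(Z_i)\cdot\Big(\sum_je^{nD_j}\prod_iV_j(Z_i)\Big)^{\rho}.$$

Since $\rho\le1$, Jensen's inequality under $\mathbb E'$ gives

$$\mathbb EW\le\zeta^n\Big(\sum_je^{nD_j}(1-D_j/\zeta)^n\Big)^\rho.$$

Next, $\zeta(1-D_j/\zeta)^\rho\le\zeta-\rho D_j\le e^{\zeta-1-\rho D_j}$. Each summand is therefore at most $(e^{\zeta-1}/\zeta)^{n/\rho}$, and $\mathbb EW\le N^\rho e^{n\mathbb Ef/s}$. By Markov's inequality, $W\le N^\rho e^{n\mathbb Ef/s}/\delta$ with probability at least $1-\delta$. Keep only the $j$-th summand in $W$, take logarithms and multiply by $s/n$. ∎

**Lemma 4.** *Let $g\ge0$ be integrable and let $c,t,s>0$. Each of the following events has probability at most $e^{-nc}$:*

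$$\text{(a)}\ \ J_c(g)>\mathbb Eg,\qquad\qquad\text{(b)}\ \ \mathbb E_nT_s(g)<\mathbb Eg-\mathbb E\varphi_{t,s}(g)-tc.$$

*Proof.* Part (b) is Chernoff's bound, since $\mathbb Ee^{-T_s(g)/t}\le\exp\{-(\mathbb Eg-\mathbb E\varphi_{t,s}(g))/t\}$.

Part (a) uses Theorem 3.3 of Ming et al. (2026): for independent $\xi_i\ge0$ with mean one and any $x>0$,

$$\mathbb P\Big\{\sup_{0\le q\le1}\prod_{i=1}^n(1-q+q\xi_i)\ge x\Big\}\le1/x.\tag{10}$$

For completeness we recall their argument. Let $S_j$ be the average of $\prod_{i\in I}\xi_i$ over $|I|=j$, and let $S_j^{(i)}$ be the same average with $i$ excluded. The product in (10) is a binomial mixture of $S_0=1,S_1,\dots,S_n$, and $S_{j+1}-S_j=n^{-1}\sum_i(\xi_i-1)S_j^{(i)}$. The indicator of $\{S_0,\dots,S_j<x\}$ is non-increasing in $\xi_i$. Given the other variables, it is thus non-positively correlated with $\xi_i$. So the sequence $S_j$, stopped on first reaching $x$, has mean at most one, and (10) follows.

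Let $\mu=\mathbb Eg$; the case $\mu=0$ is trivial. If $J_c(g)>\mu$, then for some $s$,

$$\prod_i(1+g(Z_i)/s)>e^{nc}e^{n\mu/s}\ge e^{nc}(1+\mu/s)^n.$$

Apply (10) with $\xi_i=g(Z_i)/\mu$ and $q=\mu/(s+\mu)$. ∎

**Lemma 5.** *Let $\mathcal B$ be a subset of a ball of radius $\kappa$ in $\mathbb R^k$ that contains its center. Suppose $|g_\theta-g_{\theta'}|\le\bar H\|\theta-\theta'\|_2$ on $\mathcal B$, where $\bar H\le h$ and $\mathbb E\bar H^2\le h^2u$. For $x>0$, with probability at least $1-e^{-x}$,*

$$\sup_{\theta,\theta'\in\mathcal B}|(\mathbb E_n-\mathbb E)(g_\theta-g_{\theta'})|\le C\kappa h\Big(\sqrt{\frac{u(k+x)}n}+\frac{k+x}n\Big).$$

*Proof.* This is standard chaining. Let $\mathcal B_0$ consist of the center. For $j\ge1$, let $\mathcal B_j$ be a maximal $2^{-j}\kappa$-separated subset of $\mathcal B$, so that $|\mathcal B_j|\le(1+2^{j+1})^k\le e^{2jk}$. Link each point of $\mathcal B_j$ to a point of $\mathcal B_{j-1}$ within distance $2^{1-j}\kappa$.

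Put $y_j=x+4jk$. By Bernstein's inequality, the deviation along one link exceeds $2^{1-j}\kappa h(\sqrt{2uy_j/n}+2y_j/n)$ with probability at most $2e^{-y_j}$. The total failure probability is at most $e^{-x}$. Sum along the chains and use continuity in $\theta$. ∎

### A.2 The proof of Theorem 1

Let $\theta_1,\dots,\theta_N$ be a minimal $\kappa$-net, and put $g_j=(l_{\theta_j}-\kappa H)_+$. The law of $g_j$ belongs to $\mathcal P$. If $\|\theta-\theta_j\|_2\le\kappa$, then

$$g_j\le l_\theta,\qquad \mathbb Eg_j\ge R(\theta)-2\kappa\mathbb EH.\tag{11}$$

(i) For an index $j$ with $\|\hat\theta_s-\theta_j\|_2\le\kappa$, we have $\mathbb E_nT_s(g_j)\le\mathbb E_nT_s(l_{\theta^*})+\Omega(\theta^*)$. Apply Lemma 3 with $f=l_{\theta^*}$, and then (11).

(ii) Put $\varepsilon(g)=\inf_{t,s}\{t(a+b)+sb+\mathbb E\varphi_{t,s}(g)\}$. Lemma 4(b) with $c=a+b$, applied along a minimizing sequence of pairs $(t,s)$, gives

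$$\mathbb P\{J_b(g_j)<\mathbb Eg_j-\varepsilon(g_j)\}\le\delta/N.$$

Lemma 4(a) gives $\mathbb P\{J_b(l_{\theta^*})>R(\theta^*)\}\le\delta$. Outside these $N+1$ events, choose $j$ with $\|\tilde\theta-\theta_j\|_2\le\kappa$. Then

$$\mathbb Eg_j-\varepsilon(g_j)\le J_b(g_j)\le J_b(l_{\tilde\theta})\le R(\theta^*)+\Omega(\theta^*).$$

By (11), $\varepsilon(g_j)\le\varepsilon(l_\theta)$ at $\theta=\tilde\theta$. Under (A.2), this is at most $\mathcal E^\circ(a,b)$. The second part of (11) finishes the proof. ∎

**Remark 4 (Signed losses).** Suppose $l_\theta$ is real-valued and $H$-Lipschitz, with $\sup_\theta\mathbb E\lambda(|l_\theta|)\le v$. Minimize $J_b(l_\theta^+)-J_{a+b}(l_\theta^-)+\Omega(\theta)$, a criterion that is monotone in the loss. Apply Lemma 4, with $t=s$, to the positive and negative parts of $l_{\theta_j}-\kappa H$ at level $a+b$, and to those of $l_{\theta^*}$ at level $b$. The same argument bounds the excess risk, with probability at least $1-4\delta$, by

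$$2\inf_{t>0}\{t(a+2b)+\Phi(t,t)\}+2\kappa\mathbb EH+\Omega(\theta^*).$$

Again, neither $\lambda$ nor $v$ is used by the estimator.

### A.3 The proof of Theorem 2

We first extract a least favorable pair of laws from the variational problem.

**Lemma 6.** *Let $\mathcal P$ be a fixed convex set of laws on $\mathbb R_+$ with means at most $\mu$, containing a law $P_\infty$ with infinite second moment. Let $\mathcal C$ be either $\{0<t\le s\}$ or $\{t,s>0\}$. Fix $\eta\in(0,1/20)$, let $a',b'>0$ tend to zero as $n\to\infty$, and put*

$$E'=\inf_{\mathcal C}\{ta'+sb'+\Phi(t,s)\}.$$

*For large $n$, there are $P\in\mathcal P$, an equivalent and stochastically smaller law $P'$, and numbers $A,B,y\ge0$ with the following properties.*

1. *$\mathrm m(P)-\mathrm m(P')\ge(1-3\eta)E'$.*
2. *$B\le b'$ and $A+B=a'+b'$. For the second choice of $\mathcal C$, $(A,B)=(a',b')$.*
3. *For some $c_\eta>0$, the likelihood ratio $\Lambda=dP'^n/dP^n$ satisfies*
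$$P^n(\Lambda\ge y)\ge c_\eta e^{-(1+3\eta)nA},\qquad P'^n(\Lambda\le y)\ge\max\{c_\eta e^{-(1+3\eta)nB},\ 1-\eta-\sqrt{nB}\}.$$

*Proof.* **Step 1: choice of $P$.** On the closure of $\mathcal C$, let $F_P(t,s)=ta'+sb'+\int\varphi_{t,s}\,dP$. This function is continuous and convex in $(t,s)$, and affine in $P$.

Adding the points with $ts=0$ does not lower $E'$, since $\Phi\le\sup_P\mathrm m(P)$ with equality at those points. As $F_P(0,0)\le\mu$, all minimizations may be restricted to the compact convex set where $ta'+sb'\le\mu$.

The minimax theorem of Fan (1953) allows the exchange of min and sup for a function that is continuous and convex on a compact convex set and concave in its other argument. It yields $P_1\in\mathcal P$ with $\min F_{P_1}\ge(1-\eta)E'$. Put $P=(1-\eta)P_1+\eta P_\infty$. Then

$$G:=\min F_P\ge(1-2\eta)E'.$$

**Step 2: optimality conditions.** When $ts=0$ we have $F_P\ge\mathrm m(P)$. For large $n$, $P(x>0)\ge\eta P_\infty(x>0)>a'+b'$. Hence

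$$F_P(t,t)=\mathrm m(P)+t\Big(a'+b'-\int\frac x{t+x}\,dP\Big)<\mathrm m(P)$$

for small $t$, and a minimizer $(t,s)$ has $t,s>0$. At this point define $A=-\int\partial_t\varphi\,dP$ and $B=-\int\partial_s\varphi\,dP$. The integrands lie in $[0,1]$ and $[0,\rho]$ by (7), so differentiation under the integral is justified.

The directions $\pm(1,1)$ and $(0,1)$ are feasible, and all directions are feasible for the second cone. This proves property 2. The directions $\pm(t,s)$ give $ta'+sb'=tA+sB$. Since $\varphi$ is homogeneous of degree one in $(x,t,s)$, Euler's identity yields

$$G=\int x\,(1-e^{-(1+\rho)w})\,dP.\tag{12}$$

**Step 3: $\underline t\to\infty$.** Put $q=e^{-w}$, $g=e^{-(1+\rho)w}$ and $d(q,g)=q\log(q/g)-q+g$. By (7),

$$A=\int d(q,1)\,dP,\qquad B=\int d(q,g)\,dP.$$

Minimizing over $q$ gives $d(q,1)+d(q,g)\ge(1-\sqrt g)^2$. By (8),

$$a'+b'\ge\eta\int\{1-(1+x/\underline t)^{-1/2}\}^2\,dP_\infty,$$

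so $\underline t\to\infty$.

**Step 4: the gap.** Let $z_1=\int q\,dP$ and $z_2=\int g\,dP$. By (8), $1\ge z_1\ge z_2\ge1-2\mu/\underline t$. Define $dQ=q\,dP/z_1$ and $dP'=g\,dP/z_2$. Since $g$ is decreasing, $P'$ is stochastically smaller than $P$. By (12),

$$\mathrm m(P)-\mathrm m(P')=G-(1-z_2)\,\mathrm m(P')\ge G-2\mu^2/\underline t.$$

By (9) and monotone convergence,

$$\underline t\,G\ge\eta\int\!\!\int_0^x\frac{z\,\underline t}{z+\underline t}\,dz\,dP_\infty(x)\longrightarrow\infty.$$

This is where infinite variance is used. It follows that $2\mu^2/\underline t=o(G)$, which proves property 1.

**Step 5: the probabilities.** We have $A=z_1\mathrm{KL}(Q\|P)+d(z_1,1)$ and $B=z_1\mathrm{KL}(Q\|P')+d(z_1,z_2)$. Also $1-e^{-w}-we^{-w}\ge w^2e^{-w}/2$. Therefore

$$\mathrm{KL}(Q\|P)\le A/z_1,\qquad \mathrm{KL}(Q\|P')\le B/z_1,\qquad \mathrm{Var}_Q\log(dQ/dP)\le2A/z_1.$$

Choose $y$ with $Q^n(\Lambda\ge y)\ge\eta$ and $Q^n(\Lambda\le y)\ge1-\eta$, and put $D=nA/z_1$. By Chebyshev's inequality, $\log(dQ^n/dP^n)>D+2\sqrt{D/\eta}$ has $Q^n$-probability at most $\eta/2$. Hence

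$$P^n(\Lambda\ge y)\ge\frac\eta2e^{-D-2\sqrt{D/\eta}}\ge\frac\eta2e^{-2/\eta^2}e^{-(1+\eta/2)D}.$$

The data processing inequality gives

$$P'^n(\Lambda\le y)\ge\exp\{-(nB/z_1+\log2)/(1-\eta)\}.$$

Pinsker's inequality gives $P'^n(\Lambda\le y)\ge1-\eta-\sqrt{nB/(2z_1)}$. Since $z_1\to1$, property 3 follows. ∎

*Proof of Theorem 2.* Let $a=n^{-1}\log N$. Theorem 1(i), with $\kappa=0$ and $\Omega=0$, gives $\mathfrak M_n\le\mathcal E(a,b)$.

The class $\mathcal P$ is convex, has bounded means, and contains every law that is stochastically smaller than one of its members. To construct $P_\infty$, choose $x_i$ with $v\le\lambda(x_i)\le2^{-i}x_i^2$ for $i\ge1$. Put mass $v2^{-i}/\lambda(x_i)$ at $x_i$ and the rest at $0$.

Given $P$ and $P'$, consider the following experiment. An index $I$ is uniform on $\{1,\dots,N\}$. Given $I$, the coordinates of $Z$ are independent, with law $P'$ at $I$ and law $P$ elsewhere. The lower bound follows from the next claim, because $\min(3/4,5\delta)\ge3\delta/2$.

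> **Claim.** Fix $\eta\in(0,1/20)$. For large $n$, there are $P,P'\in\mathcal P$ with $\mathrm m(P)-\mathrm m(P')\ge(1-8\eta)\mathcal E(a,b)$ such that every randomized guess of $I$ from $n$ observations errs with probability at least $\min(3/4,5\delta)$.

We take $P,P'$ from Lemma 6 with the first cone. The Bayes guess picks uniformly among the coordinates with the largest likelihood ratio $\Lambda_j$. Let $\pi=P^n(\Lambda\ge y)$, and let $S\sim\mathrm{Bin}(N-1,\pi)$ count the indices $j\ne I$ with $\Lambda_j\ge y$.

On $\{\Lambda_I\le y\}$, the guess errs with conditional probability at least $S/(1+S)$. With $S'\sim\mathrm{Bin}(N-2,\pi)$, Jensen's inequality gives

$$\mathbb E\frac S{1+S}=(N-1)\pi\,\mathbb E\frac1{2+S'}\ge\frac{(N-1)\pi}{2+(N-1)\pi}\ge\frac{N\pi}{4+N\pi}.$$

The error probability is therefore at least

$$P'^n(\Lambda\le y)\,\frac{N\pi}{4+N\pi}.\tag{13}$$

By passing to subsequences, it suffices to treat two cases. Note that $(1+3\eta)(1-4\eta)\le1-\eta$.

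*Case 1: $b/a\to0$.* Here $\log N\to\infty$. Take $a'=(1-4\eta)a$ and $b'=n^{-2}$. By Lemma 1, $E'\ge(1-4\eta-o(1))\mathcal E(a,b)$, which gives the required gap. Since $A\le a'+b'$ and $nB\le1/n$, we have $N\pi\to\infty$. So (13) is at least $1-\eta-o(1)$, which eventually exceeds $3/4$.

*Case 2: $b/a$ is bounded away from zero.* Here $\delta\to0$. Take $(a',b')=(1-4\eta)(a,b)$; the gap again follows from Lemma 1. We have $\log N\ge(1+3\eta)na'$ and $A-a'=b'-B\ge0$. Thus

$$N\pi\ge c_\eta e^{-(1+3\eta)n(b'-B)}.$$

Taking $c_\eta\le1$, we see that (13) is at least

$$\tfrac15c_\eta^2e^{-(1+3\eta)nb'}\ge\tfrac15c_\eta^2\delta^{1-\eta},$$

which eventually exceeds $5\delta$. This proves the claim and the theorem. ∎

### A.4 The proof of Theorem 3

Put $u=a+b$, so that $u_0\le u\le u_0\log\Gamma$.

*Proof of (i).* Constants $C$ depend only on $\beta$ and $\gamma$. Set

$$\eta=\frac1{2\log\Gamma},\qquad h=L\big(\eta^{\beta/(\beta-1)}u\big)^{-1/\gamma},\qquad \kappa=\frac{\eta\sigma}{h\,u^{1/\beta}}.$$

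For the analysis only, define $\bar l_\theta=l_\theta\mathbf 1\{H\le h\}$ and $\bar H=H\mathbf 1\{H\le h\}$. By the inequalities of Hölder and Markov,

$$R(\theta)-\mathbb E\bar l_\theta\le\sigma\,\mathbb P(H>h)^{1-1/\beta}\le\eta\sigma u^{1-1/\beta}.\tag{14}$$

Also $\mathbb E\bar H^2\le L^\gamma h^{2-\gamma}\le h^2u$.

Cover $\Theta$ by $N\le(ep/k)^k(1+2r/\kappa)^k$ cells. Each cell is the intersection of $\Theta$ with a ball of radius $\kappa$, centered in $\Theta$, inside a $k$-dimensional coordinate subspace. Since $r/\kappa\le\Gamma\eta^{-C}$ and $na\ge k/(2\eta)$,

$$a':=\frac{\log N}n\le\{1+C\eta\log(1/\eta)\}\,a,\qquad b':=\frac1n\log\frac1{(1-\eta)\delta}\le(1+3\eta)\,b.\tag{15}$$

Apply Lemma 5 to $T_s(\bar l_\theta)$ on every cell, with $x=\log(N/(\eta\delta))$. Here $T_s$ is 1-Lipschitz and $k+x\le Cnu$. With probability at least $1-\eta\delta$, all pairs $\theta,\theta'$ in a common cell satisfy

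$$|(\mathbb E_n-\mathbb E)\{T_s(\bar l_\theta)-T_s(\bar l_{\theta'})\}|\le d_0:=C\eta\sigma u^{1-1/\beta}.\tag{16}$$

Let $(t,s)$ minimize $ta+sb+\sigma^\beta K(t,s)$ over $0<t\le s$. The minimum is attained by lower semicontinuity and coercivity, and it equals $\sigma e_\beta(a,b)$. Put

$$\varepsilon=ta'+sb'+\sigma^\beta K(t,s)+2d_0+\eta\sigma u^{1-1/\beta},$$

and call $\theta$ *bad* if $\Delta(\theta)>\varepsilon+\Omega(\theta^*)$.

In each cell that contains bad points, choose a bad $\theta_j$ that minimizes $\mathbb ET_s(\bar l_\theta)$ among them up to an error $d_0$. This choice does not depend on the sample. Put $g_j=\bar l_{\theta_j}$. Under (16), every bad $\theta$ in cell $j$ satisfies

$$\mathbb E_nT_s(l_\theta)\ge\mathbb E_nT_s(\bar l_\theta)\ge\mathbb E_nT_s(g_j)-2d_0.\tag{17}$$

Apply Lemma 3 to $f=l_{\theta^*}$ and the $g_j$, with failure probability $(1-\eta)\delta$. If $\hat\theta_s$ were a bad point of cell $j$, then (17) would give

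$$\mathbb Eg_j-R(\theta^*)\le\Omega(\theta^*)+2d_0+ta'+sb'+\sigma^\beta K(t,s).$$

By (14), this contradicts the badness of $\theta_j$. Finally, (15) and the bound $e_\beta(a,b)\ge u^{1-1/\beta}$ give $\varepsilon\le(1+\epsilon_\Gamma)\sigma e_\beta(a,b)$.

For $\tilde\theta$, take $(t,s)$ attaining $\sigma e_\beta^\circ(a,b)$, and replace $ta'+sb'$ by $t(a'+b')+sb$ in $\varepsilon$. Apply Lemma 4(b) with $c=a'+b'$ to every $g_j$, and Lemma 4(a) to $l_{\theta^*}$. Together with (16), the total failure probability is at most $2\delta$. If $\tilde\theta$ were a bad point of cell $j$, then

$$R(\theta^*)+\Omega(\theta^*)\ge J_b(l_{\tilde\theta})\ge\mathbb Eg_j-\sigma^\beta K(t,s)-t(a'+b')-2d_0-sb.$$

This gives the same contradiction, and now $\varepsilon\le(1+\epsilon_\Gamma)\sigma e_\beta^\circ(a,b)$. ∎

*Proof of (ii).* The upper bound follows from (i). For the lower bound, we embed the experiment of Section A.3 in a Lipschitz loss that vanishes outside a rare event. This keeps the moments of $H$ under control.

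Fix $\eta\in(0,1/20)$ and set

$$M=\min\{\log\Gamma,\ u^{-1/2}\},\qquad n'=\lceil Mnu\rceil,\qquad \omega=\frac{(1-\eta)n'}{n},\qquad \kappa=\frac{\sigma M}{L}\,\omega^{1/\gamma-1/\beta}.$$

Then $M\to\infty$, $n'\to\infty$ and $\omega\to0$. For large $n$ we have $1\le\omega/u_0\le2\log^2\Gamma$. Hence $\log(r/\kappa)\sim\log\Gamma$.

**Step 1: a packing.** Let $m=\lfloor\sqrt\eta\,r/(2\kappa)\rfloor$. Take $k$ disjoint blocks of $\lfloor p/k\rfloor$ coordinates. In each block, give one coordinate a value in $\{1,\dots,m\}\cdot r/(m\sqrt k)$, and set all remaining coordinates to zero. The resulting points of $\Theta$ are words of length $k$ over an alphabet of size $m'=m\lfloor p/k\rfloor$.

Two words at Hamming distance at least $\eta k$ are at Euclidean distance at least $\sqrt\eta\,r/m\ge2\kappa$. A greedy choice gives at least $2^{-k}(m')^{(1-\eta)k}$ such words. For large $n$, we therefore have $2\kappa$-separated points $\theta_1,\dots,\theta_N$ with $N=\lceil e^{(1-2\eta)na}\rceil$.

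**Step 2: the finite experiment.** Apply the claim of Section A.3 with $\lambda(x)=x^\beta$, $v=1$, this $N$, and sample size $n'$. Condition (4) holds because $M\to\infty$. By Lemma 2 with $\mu=1$ and homogeneity, the resulting laws satisfy

$$\mathrm m(P)-\mathrm m(P')\ge(1-10\eta)(n/n')^{1-1/\beta}e_\beta(a,b).$$

The right side is at least a constant multiple of $M^{-(1-1/\beta)}$. Let $\nu$ and $\nu'$ be the means of $\min(x,M)$ under $P$ and $P'$. Truncation lowers each mean by at most $M^{1-\beta}=o(M^{-(1-1/\beta)})$. So for large $n$,

$$\nu-\nu'\ge(1-11\eta)(n/n')^{1-1/\beta}e_\beta(a,b).$$

**Step 3: the loss.** Let $\xi\in\mathbb R_+^N$ be an observation from that experiment, and let $V\sim\mathrm{Bernoulli}(\omega)$ be independent of it. Put $Z=(V,V\xi)$ and $\chi_j(\theta)=(1-\|\theta-\theta_j\|_2/\kappa)_+$. Define

$$l_\theta=\sigma\omega^{-1/\beta}V\Big[\nu+\sum_j\chi_j(\theta)\{\min(\xi_j,M)-\nu\}\Big].$$

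At most one $\chi_j(\theta)$ is positive, so the bracket is a convex combination of $\nu\le1$ and one $\min(\xi_j,M)$. Hence $l_\theta\ge0$ and $\mathbb El_\theta^\beta\le\sigma^\beta$. The bracket is $(M/\kappa)$-Lipschitz on $\mathbb R^p$. Thus $H=\sigma\omega^{-1/\beta}VM/\kappa$ is admissible, and $\mathbb EH^\gamma=L^\gamma$.

Given $I$, the risk is

$$R(\theta)=\sigma\omega^{1-1/\beta}\{\nu-\chi_I(\theta)(\nu-\nu')\}.$$

Every $\theta$ with $\chi_I(\theta)=0$ therefore has $\Delta(\theta)\ge(1-12\eta)\sigma e_\beta(a,b)$.

An estimator determines a guess of $I$, namely the index $j$ with $\chi_j(\hat\theta)>0$, if there is one. By Chebyshev's inequality, $\sum_iV_i\le n'$ with probability $1-o(1)$. On that event the data contain at most $n'$ copies of $\xi$, and the guess errs with conditional probability at least $3\delta/2$. For large $n$, the total error probability exceeds $\delta$ for some value of $I$. Letting $\eta\to0$ finishes the proof. ∎

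### A.5 The proof of Theorem 4

The first assertion follows from the last sentence of Theorem 1 and the bound $\mathbb E\varphi_{t,s}(l_\theta)\le K(t,s)\|l_\theta\|_\beta^\beta$.

For the converse, write $e^\circ=e_\beta^\circ(a,b)$ and fix $\eta\in(0,1/20)$ with $1-9\eta>c$. We again pass to subsequences.

If $b/a\to0$, then $e^\circ\sim e_\beta(a,b)$ by Lemma 1. Use the claim of Section A.3 with $\lambda(x)=x^\beta$ and $v=1$, together with Lemma 2. All losses have norm at most one. The excess risk exceeds $ce^\circ$ with probability at least $\min(3/4,5\delta)>2\delta$.

Now let $b/a$ be bounded away from zero, so that $\delta\to0$. Apply Lemma 6 to the class in Lemma 2 with $\mu=\eta$, which contains laws of infinite variance. Use the second cone and $(a',b')=(1-4\eta)(a+b,b)$. With $\pi=P^n(\Lambda\ge y)$, we obtain

$$\mathrm m(P)-\mathrm m(P')\ge(1-7\eta)e^\circ,\qquad (N-1)\pi\ge\tfrac12c_\eta\delta^{1-\eta},\qquad P'^n(\Lambda\le y)\ge c_\eta\delta^{1-\eta}.\tag{18}$$

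Let the $N$-th loss be the constant $\mathrm m(P')+2\eta e^\circ$, which is at most $2\eta$ for large $n$. The other losses are independent. Under $\mathbb P_0$ they all have law $P$. Under $\mathbb P_j$, for $1\le j<N$, the $j$-th has law $P'$ instead.

Under $\mathbb P_0$, any choice other than $N$ has excess risk at least $(1-9\eta)e^\circ$ and norm at most one. Under $\mathbb P_j$, the choice $N$ has excess risk $2\eta e^\circ$ and norm at most $2\eta$. Both choices violate the bound with $ce^\circ$. An estimator with the stated property would therefore test $\mathbb P_0$ against the average of the $\mathbb P_j$, with errors summing to at most $4\delta$.

For any test, that sum is at least

$$\mathbb E_0\min(1,\bar\Lambda),\qquad \bar\Lambda=\frac1{N-1}\sum_{j<N}\Lambda_j.$$

If $y\ge N-1$, this quantity is at least $1-(1-\pi)^{N-1}\ge\frac12\min\{1,(N-1)\pi\}$.

If $y<N-1$, then by symmetry it equals $\mathbb E_1\min(1,1/\bar\Lambda)$, which is at least $\mathbb E_1(1+\bar\Lambda)^{-1}$. On $\{\Lambda_1\le y\}$ we have $\mathbb E_1[\bar\Lambda\mid\Lambda_1]\le2$. Jensen's inequality then gives the lower bound $P'^n(\Lambda\le y)/3$.

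In both cases, (18) shows that the sum of errors is at least a constant multiple of $\delta^{1-\eta}$. This exceeds $4\delta$ for large $n$, a contradiction. ∎
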